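\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ep}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\en}{\mathrm{en}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\bf Minimax Robust Estimation\\ under Copula Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a copula parameter can be estimated when the margins are unknown and a fraction $\ep$ of the data follows an arbitrary other copula. We first show that identification is governed by one copula divergence, the largest total variation distance between conditional distributions given a coordinate. We then find the asymptotic minimax risk in every regular copula model, both for fixed $\ep$ and for $\ep\to0$. It is attained by rank estimators, and an optimal transport value takes the place of the gross-error sensitivity. The familiar rate $n^{-1/2}+\ep$ is optimal for the bivariate Clayton, Frank, Joe and Student families, but not in general. The Gaussian and Gumbel parameters can be estimated consistently for every fixed $\ep<1/2$. Their minimax risks have orders $\ep/\sqrt{\log(n\ep^2)}$ and $\ep/\log\log(n\ep^2)$ as $n\ep^2\to\infty$, and we give the exact constants. For the $d$-variate Clayton family the minimax rate is $n^{-1/2}+\ep/\sqrt d$, uniformly in $n$ and $d$.
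\end{abstract}

\section{Introduction}

A copula describes the dependence in a random vector separately from its margins, and parametric copulas are standard tools in finance, insurance and hydrology. Their parameters are usually estimated from ranks \citep{genest,tsukahara}. Ranks remove the need to model the margins, but they give no protection when part of the sample has a different dependence structure. The usual description of this situation is that the true copula is
\begin{equation}\label{model}
H=(1-\ep)C_\theta+\ep Q ,
\end{equation}
where $C_\theta$ belongs to the model and $Q$ is an arbitrary copula.

Several estimators have been designed with \eqref{model} in mind. \citet{alquier} minimize a maximum mean discrepancy and prove an error bound of order $n^{-1/2}+\ep$. \citet{ek} introduce minimum copula divergence estimators (MCDEs) and show that their estimating functions are bounded. They report an advantage over the pseudo-likelihood that grows with the dimension, and they leave the choice of divergence and a possible link with optimal transport for future work. \citet{oz} study a variant, and in their simulations all the estimators compared retain a substantial error under contamination. To our knowledge, it has not been determined how much of this error is unavoidable.

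We answer this question. The classical lower bound of order $\ep$ \citep{huber64,hs,cgr} does not apply, because the contaminant in \eqref{model} must have uniform margins, and it turns out to be false for some common families. Theorems~\ref{fixed} and~\ref{main} give the asymptotic minimax risk for general families in any dimension. Theorems~\ref{sharp}--\ref{dim} treat families for which the rate $n^{-1/2}+\ep$ can be beaten. Table~\ref{tab} lists the resulting rates for the six families considered by Eguchi and Kato.

\begin{table}[htbp]
\centering
\caption{Order of the minimax risk, uniformly in $n$, $d$ and $\ep\le\ep_0<1/2$.}\label{tab}
\vspace{2mm}
\begin{tabular}{|l|l|}
\hline
Bivariate Clayton, Frank, Joe, Student & $n^{-1/2}+\ep$\\
Bivariate Gumbel & $n^{-1/2}+\ep/\log\log(16+n\ep^2)$\\
Bivariate Gaussian & $n^{-1/2}+\ep/\sqrt{\log(16+n\ep^2)}$\\
$d$-variate Clayton & $n^{-1/2}+\ep/\sqrt d$\\
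\hline
\end{tabular}
\end{table}

Several of our ideas have precedents. The risk criterion is that of \citet{huber68}, and the use of a modulus of continuity follows \citet{dl} and \citet{hs}. Shrinking neighborhoods are developed in \citet{rieder80,rieder94}, and for semiparametric models in \citet{hable}. Contamination that preserves one margin is familiar from regression with clean covariates \citep{bickel,rieder94}. The closest work is \citet{dgkpx}. They use extreme covariates to obtain the rate $\ep/\sqrt{\log(n\ep^2)}$ in Gaussian linear regression with contaminated responses, and our estimators in Section~\ref{sec:tail} rest on the same idea. In \eqref{model}, however, all margins are preserved at once and none is known. A least favorable contamination must meet all $d$ marginal constraints, which the regression constructions do not, and an estimator must allow for the error in the ranks.

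Section~2 describes the model. Section~3 introduces the divergence and states the minimax theorems, and Section~4 considers the effect of dimension. Proofs are given in the appendices.

\section{Copula models}

We identify a copula with a probability measure on ${\cal H}=[0,1]^d$, $d\ge2$, having uniform margins. The set $\cal C$ of all copulas is convex and weakly compact. We write $C\phi=\int\phi\dd C$ and $\TV(P,P')=\sup_A|P(A)-P'(A)|$. The letter $K$ denotes a positive constant that may change from line to line.

\subsection{Contaminated copula model}

Let $\Theta\subset\mathbb R^m$ be compact and convex with nonempty interior, and let $\{C_\theta\}$ be a family defined on a neighborhood of $\Theta$. The target is $a^\top\theta$ for a fixed $a\ne0$. When $m=1$ we take $a=1$. Put
\[
{\cal N}_\ep(C)=\{(1-\ep)C+\ep Q:Q\in{\cal C}\},\qquad \delta=\frac{\ep}{1-\ep}.
\]
Let ${\cal P}_\ep(\theta)$ be the set of laws on $\mathbb R^d$ with continuous margins and copula in ${\cal N}_\ep(C_\theta)$. We observe a random sample $X_1,\dots,X_n$ from such a law. Its unobserved probability transforms are $U_1,\dots,U_n$. The pseudo-observations $\hat U_i$ are the coordinatewise ranks divided by $n+1$, and $\hat C$ is their empirical distribution.

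Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$. The \emph{minimax risk} $R_n(\ep)$ is the infimum of all $t$ for which some estimator $T$ satisfies
\[
P^n(T>a^\top\theta+t)\le\alpha,\qquad P^n(T<a^\top\theta-t)\le\alpha
\]
for all $\theta\in\Theta$ and $P\in{\cal P}_\ep(\theta)$. All our upper bounds are obtained with functions of the ranks. The lower bounds hold for all estimators, and use the following fact. If $P_\pm\in{\cal P}_\ep(\theta_\pm)$, then
\begin{equation}\label{two}
\TV(P_+^n,P_-^n)<1-2\alpha\quad\Longrightarrow\quad R_n(\ep)\ge\tfrac12a^\top(\theta_+-\theta_-).
\end{equation}
Indeed, for smaller $t$ the events $\{T<a^\top\theta_+-t\}$ and $\{T>a^\top\theta_-+t\}$ cover the sample space.

\subsection{Regular copula model}

We call the model \emph{regular} if $\theta\mapsto C_\theta$ is one-to-one, $C_\theta$ has a density $c_\theta$, and the following conditions hold.
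\begin{itemize}
\item[(R1)] The map $\theta\mapsto\sqrt{c_\theta}\in L^2({\cal H})$ is continuously differentiable with derivative $\frac12\dot\ell_\theta\sqrt{c_\theta}$, and $\E_\theta\dot\ell_\theta\dot\ell_\theta^\top$ is nonsingular.
\item[(R2)] The density is positive and continuously differentiable on $(0,1)^d$, and $\E_\theta\{(\partial_j\log c_\theta)^2\mid U_j=u\}\le K_\theta\{u(1-u)\}^{-2}$ for each $j$.
\item[(R3)] For each $b\in\mathbb R^m$ the following quantity is upper semicontinuous in $\theta$:
\[
\Lambda_\theta(b)=\max_j\esssup_u\E_\theta\bigl(|b^\top\dot\ell_\theta|\bigm|U_j=u\bigr)\in[0,\infty].
\]
\end{itemize}
Conditions (R1) and (R2) are the usual ones for information bounds in copula models; see \citet[Section~4.7]{bkrw} and \citet{segers}. For $m=1$ we write $\Lambda_\theta=\Lambda_\theta(1)$.

\begin{proposition}\label{fam}
The bivariate Clayton $(\theta>0)$, Frank, Joe $(\theta>1)$, Gumbel $(\theta>1)$, Gaussian $(|\theta|<1)$ and Student $(|\theta|<1$, fixed degrees of freedom$)$ families are regular. For the Gaussian and Gumbel families $\Lambda_\theta=\infty$ for all $\theta$. For the other four, $\Lambda_\theta$ is finite and continuous.
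\end{proposition}
The proof is in Appendix~1.

\section{Copula divergence}

The divergence suited to \eqref{model} is the \emph{conditional variation divergence}
\[
\Delta(C,C')=\max_j\esssup_{u}\TV\bigl(C(\cdot\mid U_j=u),\,C'(\cdot\mid U_j=u)\bigr).
\]
More generally, let $S$ be a finite signed measure on $\cal H$ whose one-dimensional margins vanish. Let $\|S\|_*$ be the least $\lambda\in[0,\infty]$ such that each such margin of the positive part $S^+$ is at most $\lambda$ times Lebesgue measure. Disintegration gives $\Delta(C,C')=\|C-C'\|_*$.

\begin{proposition}\label{geo}
We have $S=\delta(Q'-Q)$ for some copulas $Q,Q'$ if and only if $\|S\|_*\le\delta$. In particular, ${\cal N}_\ep(C)$ and ${\cal N}_\ep(C')$ intersect if and only if $\Delta(C,C')\le\ep/(1-\ep)$.
\end{proposition}

\subsection{Minimax risk}

We begin with a fixed contamination level.

\begin{theorem}\label{fixed}
Assume only that $\theta\mapsto C_\theta$ is continuous in the uniform norm. For each fixed $\ep\in[0,1)$,
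\[
\lim_{n\to\infty}R_n(\ep)=\tfrac12\max\bigl\{a^\top(\theta-\theta'):\theta,\theta'\in\Theta,\ \Delta(C_\theta,C_{\theta'})\le\ep/(1-\ep)\bigr\}.
\]
\end{theorem}
Proposition~\ref{geo} and Theorem~\ref{fixed} are proved in Appendix~2.

When $\ep\to0$, bias has to be weighed against variance. For a polynomial $\phi$, the rank statistic $\hat C\phi$ has at a copula $H$ the influence function
\[
I_H\phi(u)=\phi(u)-H\phi+\sum_{j=1}^d\int\{\mathbb I(u_j\le v_j)-v_j\}\,\partial_j\phi(v)\dd H(v).
\]
Let $\sigma_\theta^2(\phi)=\E_\theta(I_{C_\theta}\phi)^2$, and define the \emph{transport sensitivity}
\[
W(\phi)=\frac12\Bigl(\max_{Q\in\cal C}Q\phi-\min_{Q\in\cal C}Q\phi\Bigr).
\]
The two extrema are multi-marginal optimal transport problems with cost $\phi$. Let ${\cal S}_\theta$ be the set of polynomials with $\E_\theta(\phi\,\dot\ell_\theta)=a$.

\begin{theorem}\label{main}
Let the model be regular and let $\ep_n\to0$.
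\begin{itemize}
\item[\rm(i)] If $\sqrt n\,\ep_n\to r\in[0,\infty)$, then
\[
\sqrt n\,R_n(\ep_n)\longrightarrow\sup_{\theta\in\Theta}\ \inf_{\phi\in{\cal S}_\theta}\{z\,\sigma_\theta(\phi)+r\,W(\phi)\}\in(0,\infty).
\]
\item[\rm(ii)] If $\sqrt n\,\ep_n\to\infty$, then
\[
\frac{R_n(\ep_n)}{\ep_n}\longrightarrow\sup_{\theta\in\Theta}\ \inf_{\phi\in{\cal S}_\theta}W(\phi)=\sup\{a^\top b:\theta\in\Theta,\ \Lambda_\theta(b)\le1\}.
\]
\end{itemize}
\end{theorem}
The proof is in Appendix~3. The case $r=0$ is the semiparametric efficiency bound; compare \citet{cft} and \citet{segers}.

For $m=1$ the limit in (ii) is $\sup_\theta1/\Lambda_\theta$. Under unrestricted contamination, the corresponding limit is at least $\sup_\theta1/\E_\theta|\dot\ell_\theta|$, even with known margins \citep{hs}. The marginal constraints thus replace the mean of $|\dot\ell_\theta|$ by its largest conditional mean. Applied along subsequences, the two theorems and Proposition~\ref{fam} give the first row of Table~\ref{tab}. For those four families no estimator is consistent for all $\theta$ and $Q$ at any fixed $\ep>0$.

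\subsection{Consistent estimation under fixed contamination}\label{sec:tail}

For the bivariate Gaussian and Gumbel families the limit in Theorem~\ref{main}(ii) is zero. To describe the actual size of the risk, define
\[
\begin{array}{llll}
\text{Gaussian:}& L(N)=\sqrt{2\log N},& \rho(\theta)=\sqrt{1-\theta^2},& f(q)=(2\pi)^{-1/2}e^{-q^2/2};\\[1mm]
\text{Gumbel:}& L(N)=\log\log N,& \rho(\theta)=\theta,& f(q)=\exp(q-e^q).
\end{array}
\]
In both cases let $\Omega(b)=\max_q\int_{q-b}^{q+b}f$.

\begin{theorem}\label{sharp}
For these two families, if $\ep_n\le\ep_0<1/2$ and $n\ep_n^2\to\infty$, then
\[
R_n(\ep_n)\sim\frac{\max_{\theta\in\Theta}\rho(\theta)}{L(n\ep_n^2)}\ \Omega^{-1}\Bigl(\frac{\ep_n}{1-\ep_n}\Bigr).
\]
\end{theorem}
The proof is in Appendix~4. For the Gaussian family the last factor is $\Phi^{-1}(1/(2-2\ep_n))$. For the Gumbel family it is asymptotic to $e\,\ep_n/2$ when $\ep_n\to0$. The threshold $1/2$ cannot be raised, since $(C_\theta+C_{\theta'})/2$ lies in both ${\cal N}_{1/2}(C_\theta)$ and ${\cal N}_{1/2}(C_{\theta'})$.

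The reason for consistency is that every copula satisfies $Q(p,v)\le p$. The contaminant therefore accounts for only a fraction $\ep$ of the mass of the strip $\{u\le p\}$, however thin the strip is. Within the strip, the laws of the second coordinate under different parameters drift apart as $p\to0$. This drift is the one described by the conditional extreme value limits of \citet{ht}.

\subsection{Estimation without knowledge of the contamination level}

The rate in Theorem~\ref{sharp} is attained by a minimum divergence estimator that does not use $\ep$. For $\lambda\ge1$ and a sufficiently large universal constant $A$, let
\[
\hat\theta\in\argmin_{\vartheta\in\Theta}\ \max_{l\ge1}\ 2^l\Bigl\{\sup_v\bigl|\hat C(2^{-l},v)-C_\vartheta(2^{-l},v)\bigr|-A\sqrt{\lambda/n}\Bigr\}.
\]

\begin{theorem}\label{adapt}
For the bivariate Gaussian and Gumbel families there is $K=K(\Theta,\ep_0)$ with the following property. For all $n$, $\ep\le\ep_0<1/2$, $\theta\in\Theta$ and $P\in{\cal P}_\ep(\theta)$, with probability at least $1-e^{-\lambda}$,
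\[
|\hat\theta-\theta|\le K\Bigl\{\sqrt{\frac\lambda n}+\frac{\ep}{L(16+n\ep^2/\lambda)}\Bigr\}.
\]
\end{theorem}
The proof is also in Appendix~4. Since $R_n(\ep)\ge R_n(0)\ge n^{-1/2}/K$, Theorems~\ref{sharp} and~\ref{adapt} give the second and third rows of Table~\ref{tab}.

Theorem~\ref{adapt} can be applied to each pair of coordinates of a contaminated $d$-variate Gaussian copula, with $\lambda=3\log d$. If the correlations are bounded away from $\pm1$ and $\log d=o(n)$, the largest entrywise error then tends to zero with probability at least $1-1/d$, for every fixed $\ep<1/2$.

\subsection{Comparison with other methods}

Theorem~\ref{main} shows that robustness under \eqref{model} is measured by $W(\phi)$ rather than by $\sup|\phi|$. For example, the Clayton score is unbounded, but its transport sensitivity is finite by \eqref{env} below.

Conversely, a bounded estimating function need not be close to optimal. The population estimating function of the $\beta$-MCDE is $\int C_\theta^{\beta-1}(C_\theta-H)\,\partial_\theta C_\theta\dd H$. For the Gaussian and Gumbel families with $Q(u,v)=\min(u,v)$, it is strictly negative at the true parameter for all $\beta>0$ and $\ep>0$. No choice of exponent removes this bias, although Theorem~\ref{sharp} shows that it can be removed. A positive exponent reduces the weight of the lower tail, whereas the estimator of Theorem~\ref{adapt} increases it.

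\section{Higher dimensions}

In the experiments of \citet[Section~4]{ek} with $d=10,15,20$, the standard deviation of the MCDE hardly changes with $d$, while its bias under contamination falls. The minimax risk for the Clayton family has the same two features.

\begin{theorem}\label{dim}
Consider the $d$-variate Clayton family with $\Theta\subset(0,\infty)$, and let $\ep_0<1/2$. There is $K=K(\Theta,\ep_0,\alpha)$ such that for all $n\ge1$, $d\ge2$ and $\ep\le\ep_0$,
\[
\frac1K\Bigl(\frac1{\sqrt n}+\frac\ep{\sqrt d}\Bigr)\le R_n(\ep)\le K\Bigl(\frac1{\sqrt n}+\frac\ep{\sqrt d}\Bigr).
\]
The upper bound is attained without knowledge of $\ep$. If the contaminant may instead be any law on $\mathbb R^d$, the minimax risk is at least $\ep/K$ in every dimension.
\end{theorem}
The proof is in Appendix~5.

\section{Concluding remarks}

Contamination of the dependence structure has a minimax theory of its own. The divergence $\Delta$ determines what can be identified, and the transport sensitivity determines the exact trade-off between bias and variance.

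The gains over the gross-error model depend on the clean and contaminating populations having the same margins, as the last part of Theorem~\ref{dim} shows. The gains in Theorem~\ref{sharp} are also slow in $n$, and they rely on the clean population following the model far into the tail. We have not studied the estimators numerically. For a general family with $\Lambda_\theta\equiv\infty$, Theorem~\ref{main}(ii) gives $R_n(\ep_n)=o(\ep_n)$, and the exact order remains open.

\subsection*{Appendix 1}

We prove Proposition~\ref{fam}. Constants are uniform over compact sets of parameters. All six families are exchangeable, so it suffices to condition on the first coordinate. They are identifiable, their densities are positive and smooth in $(\theta,u,v)$ on the open square, and their scores are nonzero. The formulas below give
\begin{equation}\label{env}
|\dot\ell_\theta|\le KM,\qquad M(u,v)=1+|\log u(1-u)|+|\log v(1-v)|.
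\end{equation}
By the Cauchy--Schwarz inequality, $\sup_{Q\in\cal C}Qe^{M/4}<\infty$. Hence $\E_\theta\dot\ell_\theta^2$ is continuous by uniform integrability, and (R1) follows.

\medskip\noindent[1]. The Frank density is positive and smooth on the closed square, so all claims are immediate.

For each of the next three families, we express the score through a function $w$ of $u$ and a variable $Z$. Dominated convergence then shows that $\E_\theta(|\dot\ell_\theta|\mid u)$ is continuous in $(\theta,w)$ up to the endpoints of the range of $w$. Thus $\Lambda_\theta$ is finite and continuous.

\medskip\noindent[2]. For the Clayton family, $c_\theta=(1+\theta)(uv)^{-\theta-1}(u^{-\theta}+v^{-\theta}-1)^{-2-1/\theta}$. This gives \eqref{env} and $|u\,\partial_u\log c_\theta|\le K$. Put $w=u^\theta$ and $Z=w(v^{-\theta}-1)$. The conditional survival function of $Z$ is $(1+Z)^{-1-1/\theta}$, and
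\[
\dot\ell_\theta=\frac1{1+\theta}+\frac{\log(w+Z)}\theta+\frac{\log(1+Z)}{\theta^2}+\frac{2\theta+1}{\theta^2}\,\frac{w\log w-(w+Z)\log(w+Z)}{1+Z}.
\]
This is bounded in absolute value by $K(1+|\log Z|)$.

\medskip\noindent[3]. For the Joe family put $w=(1-u)^\theta$, $Z=(1-v)^\theta/w$, $S_0=1+Z-wZ$ and $S=wS_0$. Then $c_\theta=S^{1/\theta-2}\{(1-u)(1-v)\}^{\theta-1}(\theta-1+S)$, so $|(1-u)\partial_u\log c_\theta|\le K$. The conditional density of $Z$ on $(0,1/w)$ is $\theta^{-1}S_0^{1/\theta-2}(\theta-1+S)\le\max(1,Z)^{1/\theta-2}$. Moreover,
\[
\dot\ell_\theta=\frac{\log Z}\theta-\frac{\log S_0}{\theta^2}-\frac{2\theta-1}{\theta^2}\,\frac{Z\{(1-w)\log Z-w\log w\}}{S_0}+\frac{1+\dot S}{\theta-1+S},
\]
where $\theta\dot S=w(1-wZ)\log w+wZ(1-w)\log(wZ)$ is bounded. Again $|\dot\ell_\theta|\le K(1+|\log Z|)$.

\medskip\noindent[4]. For the Student family, let $x,y$ be the $t_\nu$ quantiles of $u,v$. Then $y=\theta x+\{(1-\theta^2)(\nu+x^2)/(\nu+1)\}^{1/2}Z$ with $Z\sim t_{\nu+1}$ independent of $x$. With $w=x/\sqrt{\nu+x^2}$,
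\[
\dot\ell_\theta=\frac\theta{1-\theta^2}+\frac{(\nu+2)Z}{\nu+1+Z^2}\Bigl(w\sqrt{\frac{\nu+1}{1-\theta^2}}-\frac{\theta Z}{1-\theta^2}\Bigr),
\]
which is bounded. Condition (R2) follows from $|\partial_x\log c_\theta|\le K/(1+|x|)$ and $u(1-u)\,\mathrm dx/\mathrm du\le K(1+|x|)$.

\medskip\noindent[5]. For the Gaussian family let $x=\Phi^{-1}(u)$ and $y=\Phi^{-1}(v)$. The score is quadratic in $(x,y)$, which gives \eqref{env}. Condition (R2) follows from $\partial_x\log c_\theta=\theta(y-\theta x)/(1-\theta^2)$ and $\Phi'(x)\ge u(1-u)/K$.

\medskip\noindent[6]. For the Gumbel family let $x=-\log u$, $y=-\log v$, $s=(x^\theta+y^\theta)^{1/\theta}$ and $w=(y/s)^\theta$. Put $\en(w)=-w\log w-(1-w)\log(1-w)$ and $J=1+|\log w(1-w)|$. Then $\en(w)\le2w(1-w)J$ and $s+J\le KM$. Write $\pi_\theta$ for the density of $(x,y)$ and $\Gamma_\theta=\partial_\theta C_\theta$. Since $C_\theta=e^{-s}$ and $\partial_\theta s=-s\,\en(w)/\theta^2$,
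\begin{equation}\label{gum}
\begin{gathered}
\pi_\theta=e^{-s}\,\frac{w(1-w)s(s+\theta-1)}{xy},\qquad \Gamma_\theta=\frac{se^{-s}\en(w)}{\theta^2},\\
\dot\ell_\theta=\frac{s\,\en(w)}{\theta^2}+\frac{\log w(1-w)}\theta+O(1).
\end{gathered}
\end{equation}
This gives \eqref{env}. It also gives $|\partial_x\log c_\theta|\le K(1+1/x)$, which implies (R2).

We shall need a conditional moment bound. Since $\partial_uC_\theta=e^{x-s}(x/s)^{\theta-1}$, the variable ${\cal E}=s-x+(\theta-1)\log(s/x)$ is standard exponential given $x$. From $1-x/s\le w\le\theta(1-x/s)$ we obtain
\[
sw\le\theta{\cal E},\qquad |\log(1-w)|\le K{\cal E},\qquad w\ge\min\Bigl\{\frac12,\frac{\cal E}{2(x+\theta)}\Bigr\}.
\]
For the last bound, distinguish the cases $s>2x$ and $s\le2x$. Hence $J\le K\{\log(2+x)+{\cal E}+|\log{\cal E}|\}$ and $|\dot\ell_\theta|\le K(1+{\cal E})J$, so that
\begin{equation}\label{mom}
\E_\theta(\dot\ell_\theta^2+J^2\mid x)\le K\log^2(2+x).
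\end{equation}

Finally, $\partial_\theta C_\theta(p,v)\le p\Lambda_\theta$. The direct computation \eqref{drift} in Appendix~4 therefore shows that $\Lambda_\theta=\infty$ in cases [5] and [6]. \qed

\subsection*{Appendix 2}

We first prove Proposition~\ref{geo}. If $S=\delta(Q'-Q)$, then $S^+\le\delta Q'$, so $\|S\|_*\le\delta$. Conversely, let $\|S\|_*\le\delta$, where we may assume $\delta>0$. The measures $S^+$ and $S^-$ have the same marginal densities $\mu_j\le\delta$. Each $\delta-\mu_j$ has integral $\mu=\delta-S^+({\cal H})$. Let $F$ have density $\mu^{1-d}\prod_j\{\delta-\mu_j(u_j)\}$, with $F=0$ if $\mu=0$. Then $Q'=(S^++F)/\delta$ and $Q=(S^-+F)/\delta$ are the required copulas. The second assertion is the case $S=C-C'$. \qed

\medskip
The lower bound in Theorem~\ref{fixed} follows from Proposition~\ref{geo} and \eqref{two} with $P_+=P_-$. For the upper bound, let $\hat\Theta$ be the set of $\vartheta\in\Theta$ for which ${\cal N}_\ep(C_\vartheta)$ is within uniform distance $n^{-1/4}$ of $\hat C$. Since $\|\hat C-H\|_\infty=O_P(n^{-1/2})$ uniformly over copulas $H$, this set contains $\theta$ with probability tending uniformly to one. Let $T$ be the midpoint of the range of $a^\top\vartheta$ over $\hat\Theta$.

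When $\theta\in\hat\Theta$, the error of $T$ is at most half the supremum of $a^\top(\vartheta-\vartheta')$ over pairs whose neighborhoods are within distance $2n^{-1/4}$. The sets $\Theta$ and $\cal C$ are compact, so every limit of such pairs has intersecting neighborhoods. Proposition~\ref{geo} completes the proof. \qed

\subsection*{Appendix 3}

We prove Theorem~\ref{main}, writing $\ep=\ep_n$. In case (i) put $\tau_n=n^{-1/2}$ and $s=1$. In case (ii) put $\tau_n=\ep$, $s=0$ and $r=1$. Let
\[
V_\theta=\inf_{\phi\in{\cal S}_\theta}\{sz\,\sigma_\theta(\phi)+rW(\phi)\},\qquad V=\sup_{\theta\in\Theta}V_\theta .
\]
By (R1), $C_\theta\phi$ has the continuous gradient $\E_\theta(\phi\dot\ell_\theta)$, and $\E_\theta(\dot\ell_\theta\mid U_j)=0$. Polynomials are dense in $L^2(C_\theta)$, so $\phi\mapsto\E_\theta(\phi\dot\ell_\theta)$ maps them onto $\mathbb R^m$. Continuity and compactness give $V<\infty$. For $\phi\in{\cal S}_\theta$ we have $\E_\theta(\dot\ell_\theta I_{C_\theta}\phi)=a$. Hence $\sigma_\theta(\phi)$ is bounded away from zero on ${\cal S}_\theta$, and $V>0$ in case (i).

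\medskip\noindent[1]. \emph{Upper bound.}
Expand $\phi(\hat U_i)$ about $U_i$. The linear term is a $V$-statistic with bounded kernel, and the quadratic remainder has mean absolute value $O(1/n)$. Hoeffding's decomposition gives
\begin{equation}\label{lin}
\E\Bigl|\hat C\phi-H\phi-\frac1n\sum_iI_H\phi(U_i)\Bigr|\le\frac{K_\phi}n
\end{equation}
for every copula $H$. The function $I_H\phi$ is bounded uniformly in $H$, and its variance is continuous in $H$ for total variation.

Fix $\kappa>0$ and $\theta_0\in\Theta$. Choose $\phi\in{\cal S}_{\theta_0}$ with $sz\sigma_{\theta_0}(\phi)+rW(\phi)\le V+\kappa$. Choose a vector $\psi$ of polynomials such that $\vartheta\mapsto C_\vartheta\psi$ has identity Jacobian at $\theta_0$. Let $B$ be a small closed ball about $\theta_0$, and let $\tilde\theta$ minimize $|\hat C\psi-C_\vartheta\psi|$ over $B$. For $\theta\in B$ we have $|\tilde\theta-\theta|\le4|\hat C\psi-C_\theta\psi|$. Thus $\E|\tilde\theta-\theta|\le K\tau_n$, with $K$ independent of the radius of $B$.

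Let $\bar\phi$ be the midpoint of the interval $\{Q\phi:Q\in{\cal C}\}$, and put
\[
T=a^\top\tilde\theta+\hat C\phi-(1-\ep)C_{\tilde\theta}\phi-\ep\bar\phi .
\]
Under \eqref{model},
\[
T-a^\top\theta=(\hat C-H)\phi+\ep(Q\phi-\bar\phi)+\bigl\{a^\top(\tilde\theta-\theta)-(1-\ep)(C_{\tilde\theta}-C_\theta)\phi\bigr\}.
\]
We bound the three terms uniformly in $\theta\in B$ and $Q$. By \eqref{lin} and the Berry--Esseen theorem, there is $\alpha'<\alpha$ such that, for all small $B$ and large $n$, the first term exceeds $(sz\sigma_{\theta_0}(\phi)+\kappa)\tau_n$ with probability at most $\alpha'$. The second is at most $\ep W(\phi)$ in absolute value. The third is at most $(\eta_B+K\ep)|\tilde\theta-\theta|$ in absolute value, where $\eta_B\to0$ as $B$ shrinks. For small $B$, Markov's inequality now gives
\[
\limsup_n\ \sup_{\theta\in B,\,Q}P\{T-a^\top\theta>(V+4\kappa)\tau_n\}<\alpha,
\]
and likewise for the other tail.

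Cover $\Theta$ by the interiors of finitely many such balls. From the first $\lceil\sqrt n\rceil$ observations, compute a minimizer of $\|\hat C-C_\vartheta\|_\infty$ over $\Theta$. It is uniformly consistent because $\ep\to0$. Using a Lebesgue number of the cover, we can therefore select a ball that contains $\theta$ with probability tending uniformly to one. Apply the estimator for that ball to the remaining observations. This proves $\limsup R_n/\tau_n\le V$.

\medskip\noindent[2]. \emph{Duality.}
Fix $\theta\in\Theta$ and write $c$, $\dot\ell$, $\E$, $I$ and $\|\cdot\|$ for the density, score, expectation, influence operator and $L^2$ norm at $C_\theta$. Consider the subspace of polynomials for which $\E(\phi\dot\ell)=\lambda(\phi)a$ for some scalar $\lambda(\phi)$. On it, the linear functional $V_\theta\lambda(\phi)$ is dominated by the seminorm $sz\|I\phi\|+rW(\phi)$. Extend it to all polynomials by the Hahn--Banach theorem. The extension vanishes when $\E(\phi\dot\ell)=0$. It therefore equals $\E(\phi\,b^\top\dot\ell)$ for some $b$ with $a^\top b=V_\theta$.

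A functional dominated by the sum of two seminorms splits into two functionals, each dominated by one of them. This is the Hahn--Banach theorem on the diagonal of the product space. Our first summand is $\E(hI\phi)$, where $\E h=0$ and $\|h\|\le sz$. The second is continuous in the uniform norm, so it is a signed measure. Since $2W$ is the support function of the weakly compact convex set ${\cal C}-{\cal C}$, this measure is $\frac r2(Q'-Q)$ for some copulas $Q,Q'$. Thus, for all polynomials $\phi$,
\begin{equation}\label{dual}
\E(\phi\,b^\top\dot\ell)=\E(hI\phi)+\tfrac r2(Q'-Q)\phi .
\end{equation}

For $\kappa\in(0,1)$ put $\theta_\pm=\theta+\tau_n\{b_0\pm(1-\kappa)b\}$. Here $b_0$ is a large multiple of $\theta^\circ-\theta$ for an interior point $\theta^\circ$ of $\Theta$. By convexity, $\theta_\pm\in\Theta$ for large $n$. It remains to verify the hypothesis of \eqref{two} for these two points.

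\medskip\noindent[3]. \emph{Lower bound in case} (ii).
Here $h=0$, so \eqref{dual} and Proposition~\ref{geo} give $\Lambda_\theta(b)=2\|b^\top\dot\ell\,c\|_*\le1$. Conversely, if $\Lambda_\theta(b')\le1$, the same proposition gives $a^\top b'=\E(\phi\,b'^\top\dot\ell)\le W(\phi)$ for all $\phi\in{\cal S}_\theta$. This proves the equality stated in (ii).

Integrate the derivative of $c_\vartheta$ along the segment from $\theta_-$ to $\theta_+$. By (R3),
\[
\Delta(C_{\theta_+},C_{\theta_-})\le(1-\kappa)\ep\sup_{\vartheta\in[\theta_-,\theta_+]}\Lambda_\vartheta(b)\le\ep
\]
for large $n$. The two neighborhoods intersect, and \eqref{two} applies.

\medskip\noindent[4]. \emph{Lower bound in case} (i).
For $G\in H_0^1(0,1)$ put $O_jG=G'(u_j)+G(u_j)\,\partial_j\log c$. Condition (R2) and Hardy's inequality give $\|O_jG\|\le K\|G'\|_{L^2}$. For $G\in C_c^\infty(0,1)$, integration by parts gives $\E\{G(U_j)\partial_j\phi\}=-\E(\phi\,O_jG)$. This identity extends to $H_0^1(0,1)$ by density.

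Take $G_j(v)=\E\{h\,\mathbb I(U_j\le v)\}$ and $\xi=\sum_jO_jG_j$. Then $\E(hI\phi)=\E\{\phi(h-\xi)\}$. By \eqref{dual}, the function $g=b^\top\dot\ell+\xi-h\in L^2(C_\theta)$ satisfies $gc=\frac r2(Q'-Q)$. Hence $\E(g^+\mid U_j)=\E(g^-\mid U_j)\le r/2$.

Multiply $b$, $G_j$ and $g$ by $1-\kappa$, and then approximate each $G_j$ by a function in $C_c^\infty(0,1)$. Keeping the same letters, we have $\theta_\pm=\theta+(b_0\pm b)/\sqrt n$ and
\begin{equation}\label{slack}
\|b^\top\dot\ell+\xi-g\|<z,\qquad \E(g^+\mid U_j)=\E(g^-\mid U_j)\le(1-\kappa)r/2 .
\end{equation}

We first choose the margins. Let $F_j^\pm$ be the flow of the vector field $G_j$ on $[0,1]$ at time $\pm n^{-1/2}$. It is a distribution function with density $f_j^\pm=1+O(n^{-1/2})$, uniformly on $[0,1]$. Let $k_\pm$ be the density with these margins and copula $C_{\theta_\pm}$. The flows act on square roots of densities as a strongly continuous unitary group on $L^2({\cal H})$. The derivative of $\sqrt c$ along this group is $\frac12\xi\sqrt c\in L^2$. Together with (R1), this gives
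\begin{equation}\label{dqm}
\sqrt n\,(\sqrt{k_\pm}-\sqrt c)\longrightarrow\tfrac12\{b_0^\top\dot\ell\pm(b^\top\dot\ell+\xi)\}\sqrt c\quad\text{in }L^2 .
\end{equation}
We use a standard consequence of local asymptotic normality \citep[Lemma~25.14]{vdv}. If two sequences of densities have expansions of this form with scores $g_1$ and $g_2$, then the total variation between their $n$-fold products tends to $2\Phi(\|g_1-g_2\|/2)-1$. If $r=0$, then $g=0$, and \eqref{slack} shows that $P_\pm=k_\pm$ satisfy the hypothesis of \eqref{two}.

Now let $r>0$. Put $\mu_j=\E(2g^+/r\mid U_j)\le1-\kappa$ and $\mu=\E(2g^+/r)$, and define
\[
q_\pm=\frac2r\,g^\mp c+(1-\mu)\prod_j\frac{f_j^\pm-\mu_j}{1-\mu},\qquad P_\pm=(1-\ep)k_\pm+\ep q_\pm .
\]
For large $n$, $q_\pm$ is a density with exactly the same margins as $k_\pm$. Therefore $P_\pm\in{\cal P}_\ep(\theta_\pm)$.

Replacing $f_j^\pm$ by $1$ changes the product density by a factor $1+O(n^{-1/2})$. It moves $P_\pm$ by $O(\ep/n)$ in squared Hellinger distance, and so moves $P_\pm^n$ by $o(1)$ in total variation. After this replacement, each law is a mixture, with the same weights, of a common product density and
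\[
\bar p_\pm=\frac{(1-\ep)k_\pm+(2\ep/r)g^\mp c}{1-\ep+\ep\mu}.
\]
Mixing is a Markov kernel, so $\TV(P_+^n,P_-^n)\le\TV(\bar p_+^n,\bar p_-^n)+o(1)$.

The densities $\bar p_\pm$ satisfy \eqref{dqm} with $2(g^\mp-\E g^\mp)$ added to the score. Convergence in measure is immediate. It holds in $L^2$ because $|\sqrt{k+\gamma c}-\sqrt c|\le|\sqrt k-\sqrt c|+\gamma\sqrt c/2$ for $\gamma\ge0$. The two scores differ by $2(b^\top\dot\ell+\xi-g)$. By \eqref{slack},
\[
\limsup_n\TV(P_+^n,P_-^n)<2\Phi(z)-1=1-2\alpha .
\]

In both cases \eqref{two} gives $\liminf R_n/\tau_n\ge(1-\kappa)V_\theta$. Since $\kappa$ and $\theta$ are arbitrary, the proof is complete. \qed

\subsection*{Appendix 4}

We prove Theorems~\ref{sharp} and~\ref{adapt}. The first step controls the empirical copula in a thin strip, with no assumption on $Q$.

\begin{lemma}\label{band}
Let $d=2$ and $0<p\le1/2$, and suppose that $v\mapsto C(p,v)$ is concave or convex. If the data have copula $H\in{\cal N}_\ep(C)$, then for every $\eta>0$, with probability at least $1-Ke^{-np\eta^2/K}$,
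\begin{equation}\label{bandeq}
-\eta\le\frac{\hat C(p,v)-(1-\ep)C(p,v)}p\le\ep+\eta\qquad\text{for all }v .
\end{equation}
The constant $K$ is universal.
\end{lemma}

\begin{proof}
The claim is trivial for $\eta\ge2$, since $\hat C(p,v)\le2p$. It therefore suffices to prove \eqref{bandeq} with $6\eta$ in place of $\eta$, assuming $\eta\le1$ and $np\eta^2\ge1$. Let $H_n$ be the empirical law of the transformed sample $(U_i,V_i)$, and $G_n$ its second marginal distribution function. If $H(D)=q$, then
\[
\sup_v|(H_n-H)(D\cap\{V\le v\})|\le\eta q
\]
outside an event of probability $Ke^{-nq\eta^2/K}$. This follows from Chernoff's bound for the number of points in $D$ and the Dvoretzky--Kiefer--Wolfowitz inequality conditional on that number. Apply it to $D=\{U\le p\}$ and to the sets $\{V\le2^lp\}$ for $0\le l\le\lceil\log_2(1/p)\rceil$. With the required probability, for all $w$,
\[
|H_n(p,w)-H(p,w)|\le\eta p,\qquad|G_n(w)-w|\le2\eta\max(w,p).
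\]
In the concave case, $|C(p,w')-C(p,w)|\le|w'-w|\min(1,p/w)$. Hence $|C(p,G_n(w))-C(p,w)|\le2\eta p$. The convex case gives the same bound by reflection, using the sets $\{V\ge1-2^lp\}$.

Given $v$, there is $w$ with $\{i:\hat V_i\le v\}=\{i:V_i\le w\}$ and $|G_n(w)-v|\le1/n\le\eta p$. Thus $|C(p,v)-C(p,w)|\le3\eta p$. The sets $\{i:\hat U_i\le p\}$ and $\{i:U_i\le p\}$ are nested, and their sizes differ by at most $2n\eta p$. Thus $|\hat C(p,v)-H(p,w)|\le3\eta p$. Finally, $0\le H(p,w)-(1-\ep)C(p,w)\le\ep p$.
\end{proof}

We use the coordinates $(x,y)$ of Appendix~1. For both families, $\pi_\theta$ is the density of $(x,y)$ and $\Gamma_\theta=\partial_\theta C_\theta$. In the Gaussian case $\Gamma_\theta=\pi_\theta$ \citep{plackett}. In both cases $\Gamma_\theta>0$, and $\partial_vC_\theta(p,v)$ is monotone in $v$, so Lemma~\ref{band} applies.

The density $f$ is positive and log-concave with mode zero. Hence $\Omega(b)$ is the total variation between $f(\cdot-b)$ and $f(\cdot+b)$, and on each bounded interval
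\begin{equation}\label{om}
(b-b')/K\le\Omega(b)-\Omega(b')\le K(b-b')\qquad(0\le b'\le b).
\end{equation}
Write $\ep=\ep_n$, $N=n\ep^2$ and $b_n=\Omega^{-1}(\delta)$. Then $b_n\asymp\ep$.

\medskip\noindent[1]. \emph{Separation.}
Let $u=p\to0$, $L=L(1/p)$ and $\vartheta=\theta+h\rho(\theta)/L$. Parametrize $v$ by $q\in\mathbb R$ through
\[
y=\theta x-\rho(\theta)q\quad\text{(Gaussian)},\qquad y=x(\theta e^q/x)^{1/\theta}\quad\text{(Gumbel)}.
\]
We claim that, uniformly for $\theta\in\Theta$ and bounded $q,h$,
\begin{equation}\label{drift}
\frac{\rho(\theta)}L\,\frac{\Gamma_\vartheta(p,v)}p\longrightarrow f(q-h).
\end{equation}
In the Gaussian case this follows from $\Phi'(x)/p\sim|x|\sim L$ and $(y-\vartheta x)/\rho(\vartheta)=h-q+o(1)$. In the Gumbel case $L=\log x$. Evaluating $s$ and $w$ at $\vartheta$, we have
\begin{equation}\label{lim}
xw\sim\theta e^{q-h},\qquad s-x\sim e^{q-h},\qquad s\,\en(w)\sim\theta e^{q-h}\log x,
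\end{equation}
and \eqref{drift} follows from \eqref{gum}.

Put $d_p(\theta,\theta')=\sup_v|C_\theta(p,v)-C_{\theta'}(p,v)|/p$. Integrating \eqref{drift} over $|h|\le b$, at the value of $q$ that attains $\Omega(b)$, gives
\begin{equation}\label{sep}
d_p\bigl(\theta-b\rho(\theta)/L,\ \theta+b\rho(\theta)/L\bigr)\ge(1-o(1))\,\Omega(b),
\end{equation}
uniformly for $\theta\in\Theta$ and bounded $b>0$. Since $\Gamma_\theta>0$, the distance $d_p$ increases as its arguments move apart.

\medskip\noindent[2]. \emph{Upper bound in Theorem~\ref{sharp}.}
Take $p=(\log N)^3/N$ and $\eta=\ep/\log N$. Then $np\eta^2\to\infty$ and $L(1/p)\sim L(N)$. Let $\hat\Theta$ be the set of $\vartheta\in\Theta$ for which \eqref{bandeq} holds with $C=C_\vartheta$. It contains $\theta$ with probability tending uniformly to one. Any two of its points satisfy $d_p\le(\ep+2\eta)/(1-\ep)=(1+o(1))\Omega(b_n)$. By \eqref{om} and \eqref{sep}, its diameter is at most $(2+o(1))b_n\max_\Theta\rho/L(N)$. Its midpoint is the required estimator.

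\medskip\noindent[3]. \emph{Proof of Theorem~\ref{adapt}.}
Apply Lemma~\ref{band} with $p=2^{-l}$ and $\eta_l=A2^l\sqrt{\lambda/n}$. For large $A$ the failure probabilities sum to at most $e^{-\lambda}$. On the remaining event, the criterion at $\theta$ is at most $\ep$, and so is the criterion at $\hat\theta$. Therefore
\[
d_{2^{-l}}(\hat\theta,\theta)\le2\ep+2\eta_l\qquad\text{for all }l.
\]
Let $c_0=(1/2-\ep_0)/2$ and $\gamma_0=2\ep_0+c_0<1$. By \eqref{om} and \eqref{sep}, there is $l_0\ge4$ such that, for $l\ge l_0$, the inequality $d_{2^{-l}}(\hat\theta,\theta)\le\gamma\le\gamma_0$ implies $|\hat\theta-\theta|\le K\gamma/L(2^l)$.

If $\eta_{l_0}\le c_0\ep$, take the largest $l$ with $\eta_l\le c_0\ep$. Then $2\ep+2\eta_l\le\gamma_0$ and $2^l\ge\max(16,\ep\sqrt{n/\lambda}/K)$. It follows that $L(2^l)\ge L(16+n\ep^2/\lambda)/K$, which gives the bound. Otherwise $2\ep+2\eta_{l_0}\le K\sqrt{\lambda/n}$, and we use $l=l_0$. If this quantity exceeds $\gamma_0$, the bound holds because $\Theta$ is bounded.

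\medskip\noindent[4]. \emph{Conditional variation in the bulk.}
We turn to the lower bound. Fix $\kappa\in(0,1)$ and an interior point $\theta$ of $\Theta$. From now on
\[
p=N^{-1-\kappa},\qquad L=L(1/p),\qquad t=(1-\kappa)\rho(\theta)b_n/L .
\]
In the Gaussian case let $x_1=L$ and $x_2=x_1+\sqrt{x_1}$. In the Gumbel case let $x_1=\log(1/p)$ and $x_2=x_1\log x_1$. In both cases $|x|>x_1$ has probability at most $p$. We show that
\begin{equation}\label{bulk}
\sup_{|x|\le x_2}\TV\bigl(C_{\theta+t}(\cdot\mid x),C_{\theta-t}(\cdot\mid x)\bigr)\le\Omega\bigl((1-\kappa)b_n\bigr)+o(b_n).
\end{equation}
For the Gaussian family, replacing both conditional variances by $\rho(\theta)^2$ costs $O(t)=o(b_n)$. What remains is $\Omega(t|x|/\rho(\theta))$, and $x_2\sim L$.

For the Gumbel family and $x\le L$, \eqref{mom} bounds the distance by $Kt\log(2+L)=o(b_n)$. For $x>L$, let $f_{x,h}$ be the conditional density of $q=\theta\log(y/x)+\log(x/\theta)$ under $\vartheta=\theta+h\theta/\log x$. If $x\to\infty$ and $h\to h_0$, then \eqref{gum} and \eqref{lim} give, for each $q$,
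\[
f_{x,h}(q)\to f(q-h_0),\qquad\frac{\theta\,\dot\ell_\vartheta}{\log x}\to e^{q-h_0}-1=-\frac{f'}f(q-h_0).
\]
The product of the two left sides is $\partial_hf_{x,h}$. By Scheff\'e's theorem and the second moment bound \eqref{mom}, it converges in $L^1$. Hence $\|\partial_hf_{x,h}+f'(\cdot-h)\|_{L^1}\to0$ uniformly for bounded $h$. Now integrate over $|h|\le t\log x/\theta$. For $x\le x_2$ this limit of integration is at most $(1-\kappa+o(1))b_n$, and \eqref{bulk} follows.

\medskip\noindent[5]. \emph{Least favorable contaminations.}
Let $D=\pi_{\theta+t}-\pi_{\theta-t}$. Restricting $D$ to the bulk would destroy its zero margins, so we truncate at the level of distribution functions. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one for $|x|\le x_1$ and to zero for $|x|\ge x_2$. We can arrange that $|\chi'|\le2/\sqrt{x_1}$ in the Gaussian case and $|x\chi'(x)|\le2/\log\log x_1$ in the Gumbel case. Define
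\[
\tilde D=\int_{\theta-t}^{\theta+t}\partial_x\partial_y\{\chi(x)\chi(y)\Gamma_\vartheta\}\dd\vartheta
=\chi(x)\chi(y)D+\int_{\theta-t}^{\theta+t}e_\vartheta\pi_\vartheta\dd\vartheta,
\]
where
\[
e_\vartheta\pi_\vartheta=\chi'(x)\chi(y)\partial_y\Gamma_\vartheta+\chi(x)\chi'(y)\partial_x\Gamma_\vartheta+\chi'(x)\chi'(y)\Gamma_\vartheta .
\]
Both margins of $\tilde D$ vanish. In the Gumbel case this uses that $\Gamma_\vartheta$ and $\partial_x\Gamma_\vartheta$ tend to zero as $y\to0$, and symmetrically.

In the Gaussian case put $J=1+|x|+|y|$. Then $|\Gamma_\vartheta|+|\partial_x\Gamma_\vartheta|+|\partial_y\Gamma_\vartheta|\le KJ\pi_\vartheta$. In the Gumbel case, $x\partial_xs=(1-w)s$, $y\partial_ys=ws$ and $y\partial_yw=-x\partial_xw=\vartheta w(1-w)$. With \eqref{gum} these give
\[
|\Gamma_\vartheta|+|x\partial_x\Gamma_\vartheta|+|y\partial_y\Gamma_\vartheta|\le Ks(1+s)e^{-s}w(1-w)J\le KxyJ\pi_\vartheta .
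\]
In both cases, therefore, $|e_\vartheta|\le o(1)J$ uniformly. Also $J\le KM$, and $\E_\vartheta(J\mid x)\le KL$ for $|x|\le x_2$. By \eqref{bulk}, \eqref{om} and exchangeability,
\[
\|\tilde D\|_*\le\Omega\bigl((1-\kappa)b_n\bigr)+o(b_n)+o(tL)\le\delta
\]
for large $n$, where $\tilde D$ is regarded as a measure on $\cal H$. Proposition~\ref{geo} provides copulas $Q_\pm$ with $\tilde D=\delta(Q_--Q_+)$. The laws $P_\pm=(1-\ep)C_{\theta\pm t}+\ep Q_\pm$ then satisfy $P_+-P_-=(1-\ep)(D-\tilde D)$.

This difference vanishes outside $B=\{\max(|x|,|y|)>x_1\}$, an event of probability at most $2p$. By \eqref{env}, $\pi_\vartheta\le e^{KtM}\pi_{\theta+t}$ for $|\vartheta-\theta|\le t$. Thus $|D-\tilde D|\le KtMe^{KtM}\pi_{\theta+t}\mathbb I_B$. Since $P_+\ge(1-\ep)C_{\theta+t}$ and $t\to0$, H\"older's inequality gives, for any fixed $\eta\in(0,1)$ and large $n$,
\[
\int\Bigl(\frac{\mathrm dP_-}{\mathrm dP_+}-1\Bigr)^2\dd P_+\le Kt^2\,\E_{\theta+t}\bigl(M^2e^{KtM}\mathbb I_B\bigr)\le K_\eta t^2p^{1-\eta}.
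\]
We have $nt^2\le KN$, so this is $o(1/n)$ when $(1+\kappa)(1-\eta)>1$. Hence $\TV(P_+^n,P_-^n)\to0$, and \eqref{two} gives $R_n(\ep)\ge t$ for large $n$. Finally, $\limsup L/L(N)\le\sqrt{1+\kappa}$. Let $\kappa\to0$ and take the supremum over $\theta$. \qed

\subsection*{Appendix 5}

We prove Theorem~\ref{dim}. Constants do not depend on $n$, $d$ or $\ep$. Put $\psi_\theta(u)=u^{-\theta}-1$. Under $C_\theta$ the coordinates of $U$ can be written as $\psi_\theta(U_j)=E_j/V$ \citep{mo}. Here the $E_j$ are standard exponential, $V$ is gamma with shape $1/\theta$, and all are independent.

\medskip\noindent[1]. \emph{Lower bounds.}
The law $P_\theta$ of $(-E_j/V)_{j\le d}$ has copula $C_\theta$, and it depends on $\theta$ only through the law of $V$. Hence $\TV(P_\theta^n,P_{\theta'}^n)\le K\sqrt n\,|\theta-\theta'|$, and \eqref{two} gives the term $n^{-1/2}$. Unrestricted contamination neighborhoods of $P_\theta$ and $P_{\theta'}$ intersect when $\TV(P_\theta,P_{\theta'})\le\delta$. The case $n=1$ of the bound therefore proves the last assertion of the theorem.

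Given $U_1=u$, put $w=u^\theta$. The variable $V'=V/w$ is gamma with shape $1+1/\theta$. Given also $V'$, the other coordinates are independent with distribution function $\exp[-V'\{(u/v)^\theta-u^\theta\}]$. With $\zeta_j=(u/U_j)^\theta=w+E_j/V'$, the score of the $j$th coordinate is
\[
\theta^{-1}\bigl[1+(1-E_j)\log\zeta_j-V'w\log\{1+E_j/(V'w)\}\bigr].
\]
Its absolute value is at most $K(1+E_j)\{1+|\log(E_j/V')|\}$, whatever $u$ is. The conditional Fisher information of $(V',U_2,\dots,U_d)$ is thus at most $Kd$. It follows that $\Delta(C_\theta,C_{\theta'})\le K\sqrt d\,|\theta-\theta'|$. Proposition~\ref{geo} and \eqref{two} give the term $\ep/\sqrt d$.

\medskip\noindent[2]. \emph{A monotone pivot.}
Let $k=\lfloor d/2\rfloor$ and
\[
S_\vartheta(u)=\frac1k\sum_{l=1}^k\frac{|\psi_\vartheta(u_{2l-1})-\psi_\vartheta(u_{2l})|}{\psi_\vartheta(u_{2l-1})+\psi_\vartheta(u_{2l})}-\frac12 .
\]
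Under $C_\theta$ and at $\vartheta=\theta$, the variable $V$ cancels and the summands are independent and uniform on $(0,1)$. So $S_\theta$ is symmetric with variance $1/(12k)$.

Each summand equals $\tanh\frac12|\log\psi_\vartheta(u_{2l-1})-\log\psi_\vartheta(u_{2l})|$. The function $\partial_\vartheta\log\psi_\vartheta(e^{-x})=x/(1-e^{-\vartheta x})$ is strictly increasing in $x$. Hence each summand is nondecreasing in $\vartheta$, with a positive continuous derivative off the diagonal of the open square.

Choose $\eta\in(0,1/2)$ with $(1-\ep_0)(1-2\eta)(1-\eta)>\ep_0+\eta$. Choose a compact subset of the open square, disjoint from the diagonal, that has probability at least $1-\eta/2$ for every $\theta\in\Theta$. On it the derivative is at least some $2c_1>0$, for all $\vartheta\in\Theta$. By Markov's inequality, at least half of the $k$ pairs lie in this set with probability at least $1-\eta$. On that event, $S_{\theta+t}-S_\theta\ge c_1t$ whenever $t\ge0$ and $\theta+t\in\Theta$.

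\medskip\noindent[3]. \emph{The estimator.}
Let $\tau=n^{-1/2}+k^{-1/2}$, and let $[\,\cdot\,]$ denote truncation to $[-A\tau,A\tau]$, where $A$ is chosen below. Define
\[
\Psi_n(\vartheta)=\frac1n\sum_i[S_\vartheta(\hat U_i)],\qquad T=\sup\{\vartheta\in\Theta:\Psi_n(\vartheta)\le0\},
\]
with $T=\min\Theta$ if the set is empty. The function $\Psi_n$ is nondecreasing. Since $|\partial_u\log\psi_\vartheta|\le K/\{u(1-u)\}$,
\[
|S_\vartheta(\hat U_i)-S_\vartheta(U_i)|\le\frac Kk\sum_{j\le2k}\min\Bigl\{1,\frac{|\hat U_{ij}-U_{ij}|}{U_{ij}(1-U_{ij})}\Bigr\}.
\]
Given $U_{ij}=u$, the mean of $|\hat U_{ij}-u|$ is at most $\sqrt{u(1-u)/n}+1/n$. Each minimum therefore has conditional mean at most $2\{nu(1-u)\}^{-1/2}$, which is integrable in $u$. As $|S_\vartheta|\le1/2$, we obtain for every copula $H$
\begin{equation}\label{err}
\E\bigl|\Psi_n(\vartheta)-H[S_\vartheta]\bigr|\le K_1n^{-1/2},
\end{equation}
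with $K_1$ independent of $A$.

Take $A$ so large that $\eta A\ge K_1/\alpha$ and, by Chebyshev's inequality, $C_\theta(|S_\theta|>\eta A\tau)\le\eta$. We have $C_\theta[S_\theta]=0$ and $S_{\theta+t}\ge S_\theta$. With part [2], this gives
\[
C_\theta[S_{\theta+t}]\ge(1-2\eta)\min\{c_1t,(1-\eta)A\tau\}.
\]
Let $t=K(n^{-1/2}+\ep\tau)$ with $K$ large. By the choice of $\eta$ and $A$, every $H\in{\cal N}_\ep(C_\theta)$ satisfies
\[
H[S_{\theta+t}]\ge(1-\ep)C_\theta[S_{\theta+t}]-\ep A\tau\ge K_1n^{-1/2}/\alpha .
\]
Markov's inequality and \eqref{err} now yield $P(T>\theta+t)\le P\{\Psi_n(\theta+t)\le0\}\le\alpha$. If $\theta+t\notin\Theta$, the bound is trivial. The other tail is handled in the same way. Since $\ep\tau\le n^{-1/2}+\ep/\sqrt k$, the proof is complete. \qed

\end{document}
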